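# From Relative Errors to Exact Location Recovery: Sparse Graphs and the Breakdown Point 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Location recovery asks for $n$ points of $\mathbb R^d$, up to translation and scale, given the directions between some pairs of them, part of which are replaced by an adversary. In the benchmark model of Hand, Lee and Voroninski, the points are Gaussian and the observed pairs form an Erdős–Rényi graph $G(n,p)$. Existing guarantees need polynomially large degrees, and they do not identify how much corruption can be tolerated.

We determine both limits. For every fixed $d\ge2$ and $\gamma<1/4$, degrees $np\ge C\log n$ suffice for exact recovery when a fraction $\gamma$ of the directions at each point is corrupted. The algorithm converges linearly, runs in nearly linear time, and is stable under noise. Recovery is impossible for $\gamma>1/4$, and also below logarithmic degree. As in Byzantine-robust optimization, corrupted measurements are turned into the *relative* error of a gradient oracle, so that a subroutine of constant accuracy gives an exact solution. The same argument gives the breakdown point $1/4$ for synchronization over $SO(d)$.

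## 1 Introduction

Structure from motion reconstructs a scene from photographs taken by cameras whose poses are unknown. Two overlapping images reveal the relative rotation of the two cameras and the direction from one to the other, but not their distance. Wrong image matches make some of these measurements arbitrary, and repeated structures in the scene can make the wrong measurements agree with each other. The errors are therefore modeled as adversarial.

Hand, Lee and Voroninski [HLV18] proved the first exact recovery theorem for corrupted directions, using the convex program ShapeFit. Lerman, Shi and Zhang [LSZ18] obtained better bounds for the LUD program of [OS15]. Li, Shi and Lerman [LSL25] improved them again by testing the consistency of triangles. These analyses rely on many short cycles, so they need dense graphs (Table 1). To our knowledge, two questions have remained open. Is recovery possible at the logarithmic degrees where the graph becomes connected? What fraction of corrupted directions can be tolerated, even on the complete graph?

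Our view of robust aggregation comes from distributed learning. Gaucher, Dieuleveut and Hendrikx [GDH26] show that robustly aggregating the gradients of honest and Byzantine clients produces a gradient oracle with an additive and a multiplicative error. The additive error sets the final accuracy, while the multiplicative one only has to be small enough. Related oracles appear in robust statistics [PSBR20, JLST21]. We treat the edges at each vertex as clients. Without noise, all honest edges agree at the solution, so the additive error vanishes.

### Contributions and outline

**Reduction.** Section 2 shows that the breakdown point is at most $1/4$, and reduces exact recovery to an oracle with constant relative error.

**Aggregation and rigidity.** Section 3 gives a robust aggregation rule for lines. It also shows that a configuration is nearly determined once each point nearly agrees in direction with slightly more than half of the others.

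**Recovery up to the breakdown point.** Section 4 builds the oracle for every $\gamma<1/4$. The guarantee is deterministic, and applies to well-spread points on any sufficiently good expander. The Gaussian model is a special case (Corollary 4.4). The search step uses eigenspace enumeration, a tool developed for unique games [Kol11, ABS10].

As a side result, we obtain the same threshold for rotations (Theorem 4.5).

**Notations.** For a configuration $x\in(\mathbb R^d)^n$, let $\|x\|_n^2=\frac1n\sum_i\|x_i\|^2$ and $\operatorname{sd}(x)=\min_{a\in\mathbb R^d}\|x-a\|_n$. We write $a+bx$ for $(a+bx_i)_i$, and $J$ for the all-ones matrix. The area $\|w\wedge z\|=\|w\|\operatorname{dist}(z,\mathbb Rw)$ is a seminorm in each argument. For a unit vector $v$, splitting $w$ along $v$ and $v^\perp$ gives
$$\|w\wedge z\|\le\|w\|\,\|v\wedge z\|+\|z\|\,\|v\wedge w\|.\tag{1}$$
Running times count arithmetic operations.

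## 2 Setting and Reduction

### 2.1 Location Recovery from Corrupted Directions

The unknown locations are $t_1,\dots,t_n\in\mathbb R^d$, with $d\ge2$. We observe a graph $([n],E)$ with adjacency matrix $A$, and a unit vector $v_{ij}=-v_{ji}$ on each edge. An *honest* edge satisfies
$$\big\|\,t_i-t_j-\|t_i-t_j\|\,v_{ij}\big\|\le\sigma,$$
where $\sigma\ge0$ is the noise level. The other edges are *corrupted*. They and their vectors are chosen by an adversary who knows $t$ and $E$. The goal is to find $a+bt$ for some $a\in\mathbb R^d$ and $b>0$.

Let $P_{ij}=I-v_{ij}v_{ij}^\top$. An honest edge has $\|P_{ij}(t_i-t_j)\|\le\sigma$, so (1) gives
$$\|w\wedge(t_i-t_j)\|\le\sigma\|w\|+\|t_i-t_j\|\,\|P_{ij}w\|\qquad\text{for all }w.\tag{2}$$

In the **Gaussian model** of [HLV18], the $t_i$ are i.i.d. isotropic Gaussians and the graph is an independent $G(n,p)$. At most $\gamma\deg(i)$ edges are corrupted at each vertex $i$. Directions do not depend on scale, so we take the covariance to be $I/(2d)$.

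| Work | Density $p$ at least | Tolerated fraction $\gamma$ |
|---|---|---|
| ShapeFit [HLV18] | $n^{-1/5}\operatorname{polylog}n$ | $p^4/\operatorname{polylog}n$ |
| LUD [LSZ18] | $n^{-1/3}\operatorname{polylog}n$ | $p^{4/3}/\operatorname{polylog}n$ |
| Cycle-Sync [LSL25] | $n^{-1/2}\operatorname{polylog}n$ | $1/\operatorname{polylog}n$ |
| **Corollary 4.4** | $C\log n/n$ | any $\gamma<1/4$ |
| Necessary | $(1-o(1))\log n/n$ | $\gamma\le1/4$ |

*Table 1: Exact recovery in the Gaussian model with $d=3$.*

Our analysis uses only the following deterministic properties.

**Assumption 2.1 (Regular instance).** Let $\eta\in(0,1/4)$, $s\in(0,1]$, $R\ge1$, $\lambda_0>0$ and $D>0$ be known, and put $\theta=\eta^2/100$.

- **(A1)** Every vertex has degree in $[(1-\theta)D,(1+\theta)D]$ and at most $(1/4-\eta)D$ corrupted edges.
- **(A2)** $\|t\|_n\le1$. Let $X$ be either $\{z:\|z\|>R\}$ or the set of points within distance $s$ of a line. Then $t_j\in X$ for at most $\theta n$ vertices $j$, and for at most $\theta D$ neighbors $j$ of any given vertex.
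- **(A3)** $\lambda:=\|A/D-J/n\|_{op}$ satisfies $\lambda\,(R+\max_i\|t_i\|)\le\lambda_0$.

A ball of radius $s$ lies within distance $s$ of a line, so (A2) also applies to such balls. In particular, $\operatorname{sd}(t)\ge s/2$.

**Hardness of location recovery.** If $p\le(1-c)\log n/n$ for a fixed $c>0$, the graph has isolated vertices with high probability, and recovery fails even without corruption. The usual cut obstruction limits $\gamma$.

**Theorem 2.2.** *Let $\gamma>1/4$ and $\sigma=0$. There is $C$ such that, in the Gaussian model with $np\ge C\log n$, every estimator fails against some adversary with probability at least $1/2-o(1)$.*

The proofs for this section are in Appendix A.

### 2.2 Reduction to an Inexact Gradient Problem

The reduction of [GDH26] has a direct counterpart here. Let $\sigma=0$ and consider the honest loss
$$\mathcal L_{\mathcal H}(x)=\frac1{2nD}\sum_{ij\text{ honest}}\|P_{ij}(x_i-x_j)\|^2.$$
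For the inner product of $\|\cdot\|_n$, block $i$ of its gradient is the sum of $P_{ij}(x_i-x_j)/D$ over the honest edges at $i$. Let $\mu$ be the smallest nonzero eigenvalue of its Hessian.

**Lemma 2.3.** *Suppose that each vertex has at most $f$ corrupted edges. Let $\tilde g_i$ be the same sum over all edges at $i$, with the $f$ longest terms deleted. Then*
$$\|\tilde g-\nabla\mathcal L_{\mathcal H}(x)\|_n^2\le\frac{8f}{\mu D}\,\|\nabla\mathcal L_{\mathcal H}(x)\|_n^2.$$

Corruption thus causes a purely relative error. This particular oracle is not enough for our purpose, for three reasons. Its constant is not sharp. A remote point sees its neighbors in a narrow cone, which makes $\mu$ small. Finally, descent may collapse to the trivial solution $b=0$.

We keep the form of the error and change the objective to $\mathcal L(x)=\frac12\operatorname{dist}(x,\mathcal T)^2$, where $\mathcal T=\{a+bt:a\in\mathbb R^d,b\in\mathbb R\}$ and the distance is that of $\|\cdot\|_n$. As in [JLST21], the oracle receives an upper bound on the current error.

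**Definition 2.4.** An $(\alpha,h,C_*)$-*oracle* takes $x$ and $r\in(0,1]$ and returns a configuration $x^+$ with the following property. For every $x^*=a+bt$ such that
$$\|x-x^*\|_n\le r\quad\text{and}\quad(1+|b|)\sigma\le hr,\tag{3}$$
there is $\tilde x=\tilde a+\tilde bt$ with
$$\|x^+-\tilde x\|_n\le\alpha r,\qquad\|\tilde a-a\|+|\tilde b-b|\le C_*r,\qquad|\tilde b|\ge|b|-4\alpha r/s.\tag{4}$$

Take $x^*$ to be the projection of $x$ on $\mathcal T$, and take the smallest admissible $r$. Then $x-x^+$ equals $\nabla\mathcal L(x)$ modulo $\mathcal T$, up to an error $\alpha\|\nabla\mathcal L(x)\|_n+\alpha(1+|b|)\sigma/h$. Corruption enters only through the multiplicative term, and noise only through the additive one. The last two conditions in (4) prevent collapse.

### 2.3 First Consequence of the Inexact Oracle Approach

Inexact gradient descent with unit step size now recovers the locations from a cold start.

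**Proposition 2.5.** *Assume (A1), (A2) and $\sigma\le s/2$, and take an oracle with $\alpha=s/16$. Set $x^0=0$, and let $x^{k+1}$ be its answer to $(x^k,\alpha^k)$. If $(2+2C_*)\sigma\le h\alpha^N$, then there are $a_N,b_N$ with*
$$\|x^N-a_N-b_Nt\|_n\le\alpha^N,\qquad\tfrac12\le|b_N|\le1+2C_*.$$
*If moreover $\alpha^N\le s\sqrt\theta/10$, then $\langle v_{ij},x_i^N-x_j^N\rangle$ has the sign of $b_N$ on a strict majority of the edges. If $\sigma=0$, the iterates converge linearly to some $a+bt$ with $|b|\ge1/2$.*

## 3 Robust Aggregation and Rigidity

This section assumes a regular instance with $\sigma\le s/2$. The proofs are in Appendix B.

### 3.1 A Median of Lines

Given a configuration $y$, each neighbor $j$ of $i$ proposes that point $i$ lies on the line $\ell_j=y_j+\mathbb Rv_{ij}$. Let $\phi_i^y(z)$ be the $\lceil D/2\rceil$-th smallest of the distances $\operatorname{dist}(z,\ell_j)=\|P_{ij}(z-y_j)\|$.

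For neighbors $j,k$ of $i$, let $z_{jk}$ be a point of $\ell_j$ nearest to $\ell_k$. We define $\operatorname{Med}(y)_i$ as a minimizer of $\phi_i^y$ among the points $z_{jk}$. This is a form of least median of squares [Rou84], and it costs $O(D^3)$ per vertex.

**Lemma 3.1.** *Let $x^*=a+bt$. Suppose that at most $D/8$ neighbors $j$ of $i$ have $\|y_j-x_j^*\|>q$, and let $\rho\ge q+|b|\sigma$. Then:*

1. *$\phi_i^y(\operatorname{Med}(y)_i)\le6\rho$.*
2. *Every $z$ with $\phi_i^y(z)\le6\rho$ satisfies $\|z-x_i^*\|\le14\rho\,(R+\|t_i\|)/s$.*

On an expander, these local bounds combine into an additive term and a small multiplicative term.

**Lemma 3.2.** *Let $x^*=a+bt$. If $\|y_j-x_j^*\|\le e$ for all but at most $n/16$ vertices, then*
$$\|\operatorname{Med}(y)-x^*\|_n\le\frac{28R}{s}\,(e+|b|\sigma)+\frac{224\lambda_0}{s}\,\|y-x^*\|_n.$$

It is therefore enough to locate *most* of the points accurately.

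### 3.2 Rigidity above One Half

Suppose that a candidate contradicts at most a quarter of the measurements at a vertex, and that less than a quarter are corrupted. The candidate then agrees with the truth on more than half of them. The next lemma turns such agreement into closeness. It is a minimum-degree statement in the spirit of local resilience [SV08].

**Lemma 3.3.** *Let $u$ be a configuration, let $\omega>0$, and let $U\subset[n]$ be nonempty with $\|t_i\|\le R$ on $U$. Call $i,j\in U$ compatible if $\|(u_i-u_j)\wedge(t_i-t_j)\|\le\omega$. Suppose that each $i\in U$ is compatible with at least $(1+\eta)n/2$ vertices of $U$. Then there are $a,b$ such that*
$$\|u_i-a-bt_i\|\le\Gamma^4\omega\quad\text{for all }i\in U,\qquad\text{where }\Gamma=12R^2/s^2.$$

Compatibility concerns all pairs, observed or not. Expansion will let us pass from edges to all pairs. This is why the graph itself needs no triangles.

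## 4 An Oracle up to the Breakdown Point

### 4.1 General Algorithm

Given $h\in(0,s/2]$, set
$$K=1/\theta,\qquad\tau=\sqrt\theta/48,\qquad\delta=113Rh/s.$$
Let $\Sigma$ be an $h$-net of the ball of radius $K$ in $\mathbb R^d$, contained in that ball. Put $m=|\Sigma|$ and $k_0=\lceil16m^4/\tau^4\rceil$. Let $\mathcal N$ be a $\tau$-net of the ball of radius $2m$ in $\mathbb R^{k_0}$. None of these objects depends on $n$ or $r$.

**Algorithm 1 (Inexact oracle).** *Input:* $x$ and $r$.

1. Form the symmetric matrix $M$ indexed by $[n]\times\Sigma$. Its entry at $((i,\xi),(j,\xi'))$ is $1/D$ if $ij\in E$ and $\|P_{ij}(x_i+r\xi-x_j-r\xi')\|\le3hr$, and is $0$ otherwise.
2. Compute $Z$ with $k_0$ orthonormal columns such that $\|M-ZZ^\top M\|_{op}\le2\tau$. If $nm<k_0$, use the identity padded with zero columns.
3. For each $c\in\mathcal N$, put $g=\sqrt n\,Zc$. Form the candidate $y_i=x_i+r\xi_i$, where $\xi_i\in\arg\max_\xi g_{i,\xi}$.
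4. Call an edge *violated* by $y$ if $\|P_{ij}(y_i-y_j)\|>\delta r$. *Accept* $y$ if at most $\eta n/10$ vertices have more than $D/4$ violated edges.
5. Among the configurations $\operatorname{Med}(y)$ with $y$ accepted, return one with the largest $\operatorname{sd}$. If no candidate is accepted, return $x$.

Step 2 is possible by the next lemma. Its proof is the local-to-global argument of [BRS11]; see [AHRS25] for bounds of this kind on matrices indexed by vertices and labels.

**Lemma 4.1.** *If $\lambda\le\tau^2/(4m^2)$, then $M$ has at most $k_0$ eigenvalues of absolute value at least $\tau$.*

**Proposition 4.2.** *Fix $d,\eta,s,R$. There is $C_*$ such that, for every $\alpha\in(0,1)$, one can choose $h,\lambda_0>0$ for which Algorithm 1 is an $(\alpha,h,C_*)$-oracle on every regular instance.*

Both proofs are in Appendix C. They lead to the main result.

**Theorem 4.3.** *Fix $d,\eta,s,R$. There are $\lambda_0,c,C>0$ and an algorithm with the following guarantee. On every regular instance, and for every $\varepsilon\in(0,1]$ with $\sigma\le c\varepsilon$, it returns $\hat x$ such that*
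$$\|\hat x-a-bt\|_n\le\varepsilon\qquad\text{for some }a\in\mathbb R^d,\ b\in[1/2,C].$$
*It makes $O(\log(2/\varepsilon))$ oracle calls. Each call costs one low-rank approximation and $O(nD^3)$ further operations.*

*Proof.* Apply Proposition 4.2 with $\alpha=s/16$. Run the iteration of Proposition 2.5 up to the first $N$ with $\alpha^N\le\varepsilon s\sqrt\theta/10$. Its conditions on $\sigma$ hold for $c$ small enough. Return $x^N$ or $-x^N$ according to the majority sign. ∎

The error is thus $O(\sigma)$ in general, and recovery is exact when $\sigma=0$.

### 4.2 Focus on the Gaussian Model

**Corollary 4.4.** *Fix $d\ge2$ and $\gamma<1/4$. There is $C$ such that the following holds in the Gaussian model with $np\ge C\log n$.*

1. *With probability $1-O(1/n)$ over $t$ and $E$, Theorem 4.3 applies simultaneously to all admissible corruptions.*
2. *For any given adversary, a randomized implementation achieves the same guarantee with probability $1-O(1/n)$, in time $O(|E|)+n\operatorname{polylog}(n/\varepsilon)$.*

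With Theorem 2.2, this shows that the breakdown point is exactly $1/4$. It is the same at logarithmic degree as on the complete graph, and the same for nearly linear time as for unlimited computation.

### 4.3 Rotations

In rotation synchronization, the unknowns are $O_1,\dots,O_n\in SO(d)$. Each edge carries $Q_{ij}=Q_{ji}^\top\in SO(d)$, and honest edges satisfy $\|Q_{ij}-O_iO_j^\top\|\le\sigma$. Here $\|\cdot\|$ is the Frobenius norm divided by $2\sqrt d$.

Depth descent [ML23] tolerates a corrupted fraction $1/(d(d-1)+2)$ at each vertex, which is $1/8$ for $d=3$, under conditions on the graph and the initialization. The message-passing guarantees of [LS22] rely on short cycles.

**Theorem 4.5.** *Fix $d$ and $\eta$. There are $\lambda_0,c>0$ such that the following holds under (A1) and $\lambda\le\lambda_0$. For $\varepsilon\in(0,1]$ and $\sigma\le c\varepsilon$, one can compute in time $\operatorname{poly}(n)\log(2/\varepsilon)$ rotations $\hat x_i$ with $\|\hat x-(O_ia)_i\|_n\le\varepsilon$ for some $a\in SO(d)$. For Haar rotations on $G(n,p)$, the impossibility statement of Theorem 2.2 also holds.*

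The last two results are proved in Appendix D.

## 5 Conclusion

Location recovery from adversarially corrupted directions has breakdown point $1/4$, and this limit is reached efficiently at degrees of order $\log n$. The inexact oracle viewpoint separates the problem into a search at constant accuracy and a descent that makes the accuracy arbitrary. The geometry enters only through an aggregation rule and a rigidity lemma, so the method carries over to rotations.

## A Hardness and Reduction

### A.1 Proof of Theorem 2.2

Let $S=\{1,\dots,\lfloor n/2\rfloor\}$, and obtain $t'$ from $t$ by adding a fixed vector of norm $1/n$ to the points of $S$. The laws of $t$ and $t'$ have Kullback–Leibler divergence $O(1/n)$, so their total variation distance is $o(1)$. Almost surely, $t'$ is not of the form $a+bt$: two distinct points outside $S$ would force $a=0$ and $b=1$.

Color each edge between $S$ and its complement red or blue by a fair coin. Report the directions of $t$ on red edges and those of $t'$ on blue edges. On all other edges, report the common direction of $t$ and $t'$. These observations arise from $t$ by corrupting the blue edges, and from $t'$ by corrupting the red edges.

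At each vertex, the number of edges of either color is binomial with mean at most $(n+1)p/4$. For $C$ large, Chernoff's bound shows that both corruptions respect the budgets $\gamma\deg(i)$ with probability $1-o(1)$. An adversary whose budget would be exceeded does nothing.

Each of $t,t'$ determines the other, so this defines two adversaries. No output is correct for both $t$ and $t'$. The two success probabilities therefore sum to at most $1+o(1)$. ∎

### A.2 Proof of Lemma 2.3

At vertex $i$, the retained corrupted terms are no more numerous than the deleted honest terms, and none is longer than any of them. The error is thus at most twice the total length of at most $f$ honest terms. By Cauchy–Schwarz, its square is at most
$$\frac{4f}{D^2}\sum_{j:\,ij\text{ honest}}\|P_{ij}(x_i-x_j)\|^2.$$
Averaging over $i$ gives $16f\mathcal L_{\mathcal H}(x)/D$. Conclude with $2\mu\mathcal L_{\mathcal H}\le\|\nabla\mathcal L_{\mathcal H}\|_n^2$. ∎

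### A.3 Proof of Proposition 2.5

Start with $a_0=0$ and $b_0=1$, which is valid since $\|t\|_n\le1$. As long as (3) holds, (4) gives the next target, with
$$|b_k|-\alpha^k/4\le|b_{k+1}|\le|b_k|+C_*\alpha^k.$$
Since $\sum_k\alpha^k\le2$, all the $|b_k|$ lie in $[1/2,1+2C_*]$. Hence (3) holds for every $k<N$ by induction. If $\sigma=0$, the induction never stops, and (4) shows that $(a_k,b_k)$ converges geometrically.

For the sign, note that at most $\theta n$ vertices are farther than $s/10$ from their targets. Take an honest edge that avoids these vertices and has $\|t_i-t_j\|>s$. Then $\langle v_{ij},t_i-t_j\rangle>s/2$, so
$$\operatorname{sign}(b_N)\langle v_{ij},x_i^N-x_j^N\rangle\ge s/4-s/5>0.$$
At most $(1/4+\theta+4\theta)nD$ ordered adjacent pairs are excluded, out of at least $(1-\theta)nD$. This is less than half. ∎

## B Aggregation and Rigidity

### B.1 Proof of Lemma 3.1

Let $H$ be the set of neighbors $j$ such that $ij$ is honest and $\|y_j-x_j^*\|\le q$. At most $3D/8$ neighbors lie outside $H$, so $|H|\ge D/2$. Every $j\in H$ satisfies $\operatorname{dist}(x_i^*,\ell_j)\le|b|\sigma+q\le\rho$.

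*Part 1.* Fix $j\in H$ and let $z_0$ be the projection of $x_i^*$ on $\ell_j$. It is within $2\rho$ of every line indexed by $H$. Choose $k\in H$ maximizing $\|P_{ik}v_{ij}\|$.

Both $z_0$ and $z_{jk}$ are within $2\rho$ of $\ell_k$, so $\|P_{ik}(z_{jk}-z_0)\|\le4\rho$. The vector $z_{jk}-z_0$ is parallel to $v_{ij}$. By the choice of $k$, we get $\|P_{il}(z_{jk}-z_0)\|\le4\rho$ for all $l\in H$. Thus $z_{jk}$ is within $6\rho$ of all these lines.

*Part 2.* Let $w=z-x_i^*$, and assume $w\ne0$. At least $D/2-3D/8=D/8$ indices $j\in H$ have $\operatorname{dist}(z,\ell_j)\le6\rho$. Each of them satisfies $\|P_{ij}w\|\le7\rho$.

Since $D/8>2\theta D$, (A2) provides one such $j$ with $\|t_j\|\le R$ and with $t_j$ farther than $s$ from the line $t_i+\mathbb Rw$. By (2),
$$s\|w\|\le\|w\wedge(t_i-t_j)\|\le\sigma\|w\|+7\rho\,(R+\|t_i\|).$$
Now use $\sigma\le s/2$. ∎

### B.2 Proof of Lemma 3.2

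Let $S_\beta=\{j:\|y_j-x_j^*\|>\beta\}$. Let $q_i$ be the smallest $\beta\ge0$ for which $i$ has at most $D/8$ neighbors in $S_\beta$.

For $\beta\ge e$ we have $|S_\beta|\le n/16$. If also $q_i>\beta$, coordinate $i$ of $(A/D-J/n)\mathbf 1_{S_\beta}$ exceeds $1/16$. Therefore
$$\#\{i:q_i>\beta\}\le256\lambda^2|S_\beta|.$$
Multiplying by $2(\beta-e)$ and integrating over $\beta\ge e$ gives
$$\frac1n\sum_i(q_i-e)_+^2\le256\lambda^2\|y-x^*\|_n^2.$$
By Lemma 3.1,
$$\|\operatorname{Med}(y)_i-x_i^*\|\le\frac{14}{s}(R+\|t_i\|)\big(e+|b|\sigma+(q_i-e)_+\big).$$
Take the root mean square over $i$. For the terms $e+|b|\sigma$, use $R+\|t\|_n\le2R$. For the last term, use (A3). ∎

### B.3 Proof of Lemma 3.3

*Triangulation.* Suppose that $i$ is compatible with $j$ and $k$, that $\|u_j\|,\|u_k\|\le e$ with $e\ge\omega$, and that $\|(t_j-t_i)\wedge(t_k-t_i)\|\ge s^2$. Then $\|u_i\wedge(t_j-t_i)\|\le\omega+2Re\le3Re$, and likewise for $k$. If $u_i\neq0$, inequality (1) with $v=u_i/\|u_i\|$ gives $s^2\|u_i\|\le12R^2e$. In all cases,
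$$\|u_i\|\le\Gamma e.\tag{5}$$

In particular, (5) holds whenever $i$ is compatible with more than $\theta n$ vertices at which $\|u\|\le e$. Indeed, by (A2) one of them, $j$, has $\|t_j-t_i\|>s$. Another, $k$, lies farther than $s$ from the line through $t_i$ and $t_j$.

*Propagation.* Choose compatible $i_0,j_0$ with $\|t_{i_0}-t_{j_0}\|>s$. Subtracting some $a+bt$ from $u$ does not change compatibility. We may therefore assume $u_{i_0}=0$ and $u_{j_0}\perp t_{j_0}-t_{i_0}$. Then $\|u_{j_0}\|\le\omega/s\le\Gamma\omega$.

Let $S_0$ consist of the vertices compatible with both $i_0$ and $j_0$ and farther than $s$ from the line through $t_{i_0},t_{j_0}$. Then $|S_0|\ge(\eta-\theta)n\ge\eta n/2$. By (5), $\|u_i\|\le\Gamma^2\omega$ on $S_0$.

Let $S_1$ consist of the vertices compatible with more than $\theta n$ vertices of $S_0$. By (5), $\|u_i\|\le\Gamma^3\omega$ on $S_1$. Counting compatible pairs in $S_0\times U$ gives
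$$|S_0|(1+\eta)n/2\le|S_0||S_1|+\theta n^2.$$
Hence $|S_1|\ge(1+\eta)n/2-2\theta n/\eta\ge n/2$.

Every vertex of $U$ is now compatible with at least $\eta n/2>\theta n$ vertices of $S_1$. One more application of (5) concludes. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 4.1

Write $\bar A=A/D$, so that $\|\bar A\|_{op}\le2$. Let the columns of $V$ be $k\ge1$ orthonormal eigenvectors of $M$ with eigenvalues of absolute value at least $\tau$. Obtain $W$ by multiplying each column by the sign of its eigenvalue.

Let $V_i,W_i\in\mathbb R^{m\times k}$ be the blocks of vertex $i$. Put $c_i=\|V_i\|_F=\|W_i\|_F$, so that $\sum_ic_i^2=k$. The blocks of $M$ satisfy $\|M_{ij}\|_F\le m\bar A_{ij}$. Thus
$$\tau k\le\operatorname{tr}(V^\top MW)\le m\sum_{i,j}\bar A_{ij}\|V_iW_j^\top\|_F.$$

Let $X_i=V_i^\top V_i/c_i$ and $Y_i=W_i^\top W_i/c_i$, both zero if $c_i=0$. Their Frobenius norms are at most $c_i$, and $\|V_iW_j^\top\|_F^2=c_ic_j\langle X_i,Y_j\rangle$. By Cauchy–Schwarz and the definition of $\lambda$,
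$$\frac{\tau^2k^2}{m^2}\le\Big(\sum_{i,j}\bar A_{ij}c_ic_j\Big)\Big(\sum_{i,j}\bar A_{ij}\langle X_i,Y_j\rangle\Big)\le2k\Big(\lambda k+\frac1n\sum_{i,j}\langle X_i,Y_j\rangle\Big).$$

Since $\|V_iW_j^\top\|_F\le c_ic_j$, we have $\langle X_i,Y_j\rangle\le\|V_iW_j^\top\|_F$. Cauchy–Schwarz then gives
$$\frac1n\sum_{i,j}\langle X_i,Y_j\rangle\le\|VW^\top\|_F=\sqrt k.$$
It follows that $\tau^2\le2m^2(\lambda+k^{-1/2})$, and so $k\le16m^4/\tau^4$. ∎

### C.2 Proof of Proposition 4.2

Fix $x^*$ satisfying (3). Then $|b|\sigma\le hr$ and $\sigma\le h\le s/2$. The constants $C_1,C_2,C_3,C_*$ below depend only on $d,\eta,s,R$. They do not depend on $h$ or $\lambda_0$.

Call a vertex *near* if $\|x_i-x_i^*\|\le Kr$. All but $\theta^2n$ vertices are near. Every candidate satisfies $\|y-x^*\|_n\le(1+K)r$.

**Step 1: some accepted candidate is close to $x^*$.** Choose $\xi^*\in\Sigma^n$ so that $y^*=x+r\xi^*$ satisfies $\|y_i^*-x_i^*\|\le hr$ at all near vertices. An honest edge between near vertices then has $\|P_{ij}(y_i^*-y_j^*)\|\le3hr$.

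Let $\chi$ be the indicator vector of $\{(i,\xi_i^*):i\in[n]\}$, and put $g^*=M\chi$. The number $Dg^*_{i,\xi}$ counts the lines $y_j^*+\mathbb Rv_{ij}$ within $3hr$ of $x_i+r\xi$.

We have $\|\chi\|=\sqrt n$, and $\|M\|_{op}\le2m$ by the row sums. So $\|Z^\top g^*\|\le2m\sqrt n$ and $\|g^*-ZZ^\top g^*\|\le2\tau\sqrt n$. Some enumerated vector $g$ therefore satisfies $\|g-g^*\|\le3\tau\sqrt n$. Let $y=x+r\xi$ be its candidate.

Let $B$ be the union of the following sets:

- the vertices that are not near, at most $\theta^2n$;
- those with more than $D/16$ neighbors that are not near, at most $32\theta^2n$;
- those with $\|t_i\|>R$, at most $\theta n$;
- those where $g$ and $g^*$ differ by more than $1/16$ at some label, at most $256\cdot9\tau^2n=\theta n$.

Then $|B|\le3\theta n$. For $i\notin B$,
$$g^*_{i,\xi_i^*}\ge1-\theta-\tfrac14-\tfrac1{16}\ge\tfrac58.$$
Since $\xi_i$ maximizes $g_{i,\cdot}$, it follows that $g^*_{i,\xi_i}\ge1/2$. This means $\phi_i^{y^*}(y_i)\le3hr$. Part 2 of Lemma 3.1, applied to $y^*$ with $q=hr$ and $\rho=2hr$, gives
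$$\|y_i-x_i^*\|\le56Rhr/s\qquad\text{for }i\notin B.$$

By the choice of $\delta$, no honest edge with both ends outside $B$ is violated. A vertex with more than $D/4$ violated edges must therefore lie in $B$ or have more than $\eta D$ neighbors in $B$. There are at most $(1+2/\eta)|B|\le9\theta n/\eta\le\eta n/10$ such vertices, so $y$ is accepted. Lemma 3.2 gives
$$\|\operatorname{Med}(y)-x^*\|_n\le C_1(h+\lambda_0)r.\tag{6}$$

**Step 2: every accepted candidate is close to $\mathcal T$.** Let $y$ be any accepted candidate and put $u=(y-x^*)/r$. The *core* is the set of near vertices with $\|t_i\|\le R$. It misses at most $2\theta n$ vertices, and $\|u_i\|\le2K$ on it.

Partition the core into cells on which both $t$ and $u$ have diameter at most $h$. Make its complement one more cell. The number of cells can be bounded by some $n_c$ depending only on $d,R,K,h$. Define
$$\operatorname{disc}_i=\sum_{\text{cells }S}\big|\big((A/D-J/n)\mathbf 1_S\big)_i\big|.$$
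By Cauchy–Schwarz, $\sum_i\operatorname{disc}_i^2\le n_c\lambda^2n$. We require $\lambda_0^2\le\theta^3/n_c$, so that at most $\theta n$ vertices have $\operatorname{disc}_i>\theta$.

Let $U$ be the set of core vertices with $\operatorname{disc}_i\le\theta$ and at most $D/4$ violated edges. Its complement has size at most
$$(3\theta+\eta/10)n\le\eta n/5\le n/16.$$

Fix $i\in U$. It has at most $3\theta D$ neighbors outside the core. The number of honest, non-violated edges from $i$ to the core is thus at least
$$\big(1-\theta-\tfrac14-(\tfrac14-\eta)-3\theta\big)D=\big(\tfrac12+\eta-4\theta\big)D.$$
Each such edge $ij$ has $\|P_{ij}(u_i-u_j)\|\le\delta+h$. By (2),
$$\|(u_i-u_j)\wedge(t_i-t_j)\|\le4Kh+2R(\delta+h).$$
Replacing $j$ by any vertex of its cell increases the left side by at most $2Rh+4Kh$.

Since $\operatorname{disc}_i\le\theta$, the cells of these neighbors contain at least $(1/2+\eta-5\theta)n$ vertices in total. At least $(1+\eta)n/2$ of them belong to $U$. Lemma 3.3 therefore applies with $\omega=8Kh+2R\delta+4Rh$. It gives $a',b'$ with
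$$\|u_i-a'-b't_i\|\le C_2h\qquad\text{on }U.$$

The set $U$ contains two vertices whose locations are more than $s$ apart. As $h\le1$, this implies $|b'|\le(4K+2C_2)/s$, and then $\|a'\|\le2K+C_2+R|b'|$. So $\|a'\|+|b'|\le C_*$.

Put $\tilde x=x^*+r(a'+b't)$, whose scale is $\tilde b=b+rb'$. Then
$$\|y_i-\tilde x_i\|\le C_2hr\ \text{ on }U,\qquad\|y-\tilde x\|_n\le(1+K+C_*)r,\qquad|\tilde b|\sigma\le(1+C_*)hr.$$
Lemma 3.2, with target $\tilde x$, yields
$$\|\operatorname{Med}(y)-\tilde x\|_n\le C_3(h+\lambda_0)r.\tag{7}$$

**Step 3: parameters and scale.** First choose $h\le s/2$ with $\max(C_1,C_3)h\le\alpha/2$. This fixes $m$ and $n_c$. Then choose
$$\lambda_0\le\min\Big(h,\ \frac{\tau^2}{4m^2},\ \sqrt{\theta^3/n_c}\Big).$$
The right sides of (6) and (7) are now at most $\alpha r$. Step 2, applied to the selected candidate, gives the first two claims of (4).

The output $x^+$ has the largest $\operatorname{sd}$ among the accepted candidates. By (7) and then (6),
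$$|\tilde b|\operatorname{sd}(t)\ge\operatorname{sd}(x^+)-\alpha r\ge|b|\operatorname{sd}(t)-2\alpha r.$$
The third claim follows from $\operatorname{sd}(t)\ge s/2$. ∎

## D The Gaussian Model and Rotations

### D.1 Proof of Corollary 4.4

We use three published facts.

- **Spectral norm** [LR15, Theorem 5.2]. There is an absolute $C_0$ such that, if $np\ge\log n$, then $\|A-\mathbb EA\|_{op}\le C_0\sqrt{np}$ with probability at least $1-1/n$.
- **Uniform convergence** [DGL96, Chapters 12–13]. For $N$ i.i.d. points and a class of VC dimension $V$, all empirical frequencies are within $\beta$ of their means, except with probability $8(N+1)^Ve^{-N\beta^2/32}$.
- **Low-rank approximation** [MM15, Theorem 1]. For an $N\times N$ matrix $M$, randomized subspace iteration with $O(\log N)$ block products returns $Z$ with $k$ orthonormal columns. With probability at least $0.99$, $\|M-ZZ^\top M\|_{op}$ is at most twice the $(k+1)$-th singular value of $M$.

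*Part 1.* Take $D=np$, $\eta=(1/4-\gamma)/3$, $R=\sqrt{2/\theta}$ and $s=\theta/(8\sqrt d)$. For $C$ large, each event below has probability $1-O(1/n)$.

Chernoff's bound gives the degree bounds. Each vertex then has at most $\gamma(1+\theta)D\le(1/4-2\eta)D$ corrupted edges, which proves (A1).

Since $\mathbb E\|t_i\|^2=1/2$, concentration gives $\|t\|_n\le1$, and Markov's inequality gives $\mathbb P(\|t_i\|>R)\le\theta/4$. As $d\ge2$, the $s$-neighborhood of a line lies in a slab of width $2s$. Such a slab has Gaussian measure at most $2s\sqrt d=\theta/4$.

Slabs, together with the set $\{\|z\|>R\}$, have VC dimension bounded in terms of $d$. Condition on the graph. Apply uniform convergence with $\beta=\theta/4$ to $[n]$ and to each neighborhood. A union bound proves (A2).

Finally, $\max_i\|t_i\|=O(\sqrt{\log n})$ and $\lambda\le(C_0+1)/\sqrt{np}$. So (A3) holds once $C$ is large in terms of $\lambda_0$ and $R$. None of these events depends on the corruption.

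*Part 2.* Keep each observed edge independently with probability $p'/p$, where $p'=C\log n/n$. The retained graph is a $G(n,p')$ independent of $t$, so the preceding events hold for it with $D=C\log n$.

Conditionally on the input, each vertex retains at most $(1/4-2\eta)D$ corrupted edges in expectation. By Chernoff's bound, all vertices retain at most $(1/4-\eta)D$ with probability $1-O(1/n)$. The retained instance is then regular.

In each of the $N=O(\log(2/\varepsilon))$ oracle calls, run subspace iteration $O(\log(nN))$ times and pool the candidates. With probability $1-O(1/n)$, every call obtains at least one valid $Z$. This is enough, because Step 1 of Appendix C.2 needs only one valid $Z$, while Step 2 applies to every accepted candidate. The matrix $M$ has $O(n\log n)$ nonzero entries, which gives the running time. ∎

### D.2 Proof of Theorem 4.5

The targets are now $x^*=(O_ia)_i$, and the residual of an edge is $\|y_i-Q_{ij}y_j\|$. It is symmetric in $i,j$, and at a target it is at most $\sigma$ on honest edges. Suppose that $\|x-x^*\|_n\le r\le1$ and $\sigma\le hr$. Run Algorithm 1 with this residual, with $R=s=1$, and with the following changes.

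*Labels.* Take an $hr/2$-net inside the ball of radius $Kr$ around $I$ in $\mathbb R^{d\times d}$. Replace each of its points by a nearest rotation. The resulting set has size independent of $r$ and lies within $2Kr$ of $I$. It approximates every rotation in the ball within $hr$. The label $\xi$ at vertex $i$ stands for the rotation $x_i\xi$.

*Aggregation.* Replace the line $\ell_j$ by the point $Q_{ij}y_j$, and minimize $\phi_i^y$ over these points. With $H$ as in Appendix B.1 and $\rho\ge q+\sigma$, every point indexed by $H$ is within $\rho$ of $x_i^*$. The minimum of $\phi_i^y$ is therefore at most $2\rho$. Also, $\phi_i^y(z)\le6\rho$ implies $\|z-x_i^*\|\le7\rho$.

Thus Lemmas 3.1 and 3.2 hold with $R=s=|b|=1$ and with $\|t_i\|$ replaced by $0$. Lemma 4.1 and Step 1 of Appendix C.2 then apply as before, so some candidate is accepted.

*Rigidity.* For an accepted $y$, put $u_i=((x_i^*)^\top y_i-I)/r$. The core is the set of near vertices, on which $\|u_i\|\le3K$. An honest, non-violated edge satisfies
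$$r\|u_i-u_j\|=\|y_i-O_iO_j^\top y_j\|\le(\delta+h)r.$$
Form the cells using $u$ alone, and define $U$ as in Step 2. The same count shows that each $i\in U$ has $\|u_i-u_j\|\le\delta+2h$ for more than $n/2$ vertices $j$. Any two vertices of $U$ share such a $j$, so $u$ has diameter at most $2\delta+4h$ on $U$.

Fix $i_0\in U$ and put $\tilde x_i=x_i^*(x_{i_0}^*)^\top y_{i_0}$. This is a target, and $\|y_i-\tilde x_i\|=r\|u_i-u_{i_0}\|$ for all $i$. In particular, $\|y-\tilde x\|_n\le(1+5K)r$. Lemma 3.2 gives $\|\operatorname{Med}(y)-\tilde x\|_n\le r/2$ once $h$, and then $\lambda_0$, are small enough.

The group has diameter at most $1$. We can therefore start from $x_i=I$ and $r=1$, and halve $r$ until it is at most $\varepsilon$.

For the impossibility statement, repeat Appendix A.1 with the rotations in $S$ multiplied on the right by a fixed rotation other than $I$. This preserves the Haar law and all measurements within each half. ∎

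## E Limitations

**Constants.** For fixed $d$, the constant in $np\ge C\log n$ is polynomial in $1/(1/4-\gamma)$, and the size of $\mathcal N$ is exponential in such a polynomial. Both are very large even for $d=3$. The results settle what is possible asymptotically, but Algorithm 1 is not a practical method, and we report no experiments.

**Scope.** We do not determine the best constant $C$ or treat the boundary case $\gamma=1/4$. Exact recovery means linear convergence to an exact solution. We make no new claim about ShapeFit or LUD themselves. Poorly expanding graphs and nearly collinear camera paths fall outside Assumption 2.1.
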